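\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Tr}{\operatorname{\mathbf{Tr}}}
\newcommand{\vect}{\operatorname{\mathbf{vec}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\fn}[1]{\|#1\|_F}

\title{A short proof that two state preparation circuits\\
encode a multivariate trace}
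\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Mor-Yosef, Ubaru,
Horesh and Avron. It states that state preparation circuits for $2k$
matrices can be assembled, in linear time and with no additional gates, into
two circuits whose output states have the normalized trace of the matrix
product as their overlap, at a depth that does not grow with $k$. Earlier
proofs rewrite the trace using Kronecker products and then translate that
formula into a circuit. We give each summation index of the trace its own
register. The odd-numbered inputs then prepare one product state, the
even-numbered inputs prepare another, and the trace is, term by term, the
dot product of the two. The proof covers complex rectangular matrices and
uses no auxiliary lemma, induction or case distinction.
\end{abstract}

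\section{Introduction}

In this paper we revisit the encoding of multivariate traces in quantum
states. For matrices $\mA_i\in\mathbb{C}^{n_{i-1}\times n_i}$,
$i=1,\dots,2k$, with $n_0=n_{2k}$, the multivariate trace is
\begin{equation}
\Tr(\mA_1\cdots\mA_{2k})
=\sum_{x_1,\dots,x_{2k}}\ \prod_{i=1}^{2k}\mA_i(x_{i-1},x_i),
\qquad 0\le x_i<n_i,\quad x_0:=x_{2k}.
\label{eq:trace}
\end{equation}
Matrix moments and traces of factored matrix polynomials have this form, so
multivariate traces arise when spectral sums such as the log-determinant are
approximated by polynomials. They also arise in entanglement
spectroscopy~\cite{JST,SCC}.

Mor-Yosef, Ubaru, Horesh and Avron~\cite{MUHA} consider the setting in which
each $\mA_i$ is available only through a circuit that loads its entries into
the amplitudes of a state. Their main theorem~\cite[Theorem~18]{MUHA}
converts these $2k$ circuits into two circuits whose output states have
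overlap $\Tr(\mA_1\cdots\mA_{2k})/\prod_i\fn{\mA_i}$. The overlap can then be
estimated by standard means, such as the Hadamard Test.

\subsection{Contributions}

Our contribution is a simpler proof of this theorem
(Theorem~\ref{thm:main}), including its bounds on qubits, gates, depth and
classical cost. Correctness takes two displayed equations, and the only fact
about traces that we use is Eq.~\eqref{eq:trace}.

All the earlier arguments first determine the output of the circuit built
from $\mA_2,\dots,\mA_{2k}$. That state has a useful part, which holds the
product $\mA_2\cdots\mA_{2k}$, and a garbage part. We never compute it.
Once the circuit of $\mA_1$ is grouped with the other odd-numbered circuits,
the odd and the even circuits each cover every qubit exactly once. Only two
product states remain to be described, and one formula describes both.

We claim no novelty for the circuits. Section~\ref{subsec:original} checks
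that they are those of the algorithm \textsc{MVTracePrep} of~\cite{MUHA},
once some misplaced transposes there are corrected. The Kronecker product
formula and the description of the useful part, on which the earlier proofs
rest, come out as by-products (Remarks~\ref{rem:chain} and~\ref{rem:kron}).

\subsection{Related work}

The proof in~\cite{MUHA} develops a library of operations on state
preparation circuits (qMSLA), and derives a nested Kronecker product formula
for the trace by induction on $k$, with two cases according to the parity of
$k$. The formula is then implemented with the library. A second
implementation, which tracks the resulting qubit permutations, gives the
linear classical cost. Lin and Shang~\cite{LS} point out problems in the
statement and proof of that formula. For square matrices of equal size, they
give a corrected formula with a diagrammatic proof, realize its factors by
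explicit register permutations (again in two cases), and apply a
matrix-vector product with garbage~\cite[Lemmas~1--3]{LS}.

The work closest to ours is the Two-Tower algorithm of Antonioli, Bernasconi,
Berti, Del~Corso and Poggiali~\cite{ABBDP}, which encodes the product of a
chain of real matrices. It already uses one register per index and two layers
of circuits, and for real inputs our circuit $\cU_\phi$ is theirs for the
chain $\mA_2,\dots,\mA_{2k}$. Their proof~\cite[Theorem~5]{ABBDP} also expands
in indices. It follows the state through both layers, contracting the
interior registers, keeping two boundary registers, and splitting off the
garbage. One can reach Theorem~\ref{thm:main} from there by replacing adjoints
with transposes and then computing the overlap with the state of $\mA_1$.
Our saving over that route is smaller than our saving over~\cite{MUHA,LS}:
closing the chain first removes the contraction step, the boundary registers,
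the garbage and the separate overlap computation.

The underlying idea, that a bipartite tensor network is a pairing of two
product tensors, is well known. It is how Cai and Choudhary~\cite{CC} express
Valiant's Holant. A special case, in which the trace of a power of a reduced
density matrix is an overlap between cyclically relabeled copies of a pure
state, is used by Johri, Steiger and Troyer~\cite{JST} and by
Suba\c{s}{\i}, Cincio and Coles~\cite{SCC}. Arad and Landau~\cite{AL} give a
quantum algorithm for general tensor networks. Our proof does not invoke any
result from the works above.

\section{Preliminaries}

We fix notation and recall the input model of~\cite{MUHA}.

\subsection{Linear algebra notation}

The entry of $\mA$ in row $r$ and column $c$ is $\mA(r,c)$, with indices
starting at $0$. We write $\overline{\mA}$, $\mA^\T$ and $\mA^*$ for the
conjugate, transpose and adjoint, and $\fn{\mA}$ for the Frobenius norm. The
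Kronecker product $\otimes$ and the column-major vectorization $\vect(\mA)$
have their usual meanings.

\subsection{Circuits and matrix states}

A circuit is a list of gates, each acting on a bounded number of wires. We
use the same symbol for a circuit and for its matrix in the computational
basis, and $\ket{0}$ is the all-zero basis state. Conjugating every gate of
$\cU$ gives a circuit for $\overline{\cU}$. Transposing every gate and
reversing the list gives a circuit for $\cU^\T$. Neither operation changes
the gate count or the depth. As in~\cite{MUHA}, copying, rewiring,
conjugating or transposing one gate has constant classical cost. In running
times, an input with no gates is counted as having size one.

Let $\mA\in\mathbb{C}^{m\times n}$ be nonzero, with $m$ and $n$ powers of $2$.
A \emph{matrix state preparation circuit} for $\mA$ is a circuit $\cU_{\mA}$
on a \emph{column register} of $\log_2n$ qubits followed by a \emph{row
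register} of $\log_2m$ qubits, such that
\begin{equation}
\cU_{\mA}\ket{0}=\sum_{r,c}\frac{\mA(r,c)}{\fn{\mA}}\,\ket{c}\ket{r}.
\label{eq:prep}
\end{equation}
The two register sizes are part of its description. We write $g_i$ and $d_i$
for the gate count and depth of $\cU_{\mA_i}$. A maximum over the empty set
is $0$.

\section{Encoding multivariate traces on a ring of registers}

Algorithm~\ref{alg:ring} gives the construction, and Figure~\ref{fig:ring}
shows its layout for six matrices. We explain the idea for four matrices,
prove the theorem, and then compare the output with that of
\textsc{MVTracePrep}.

\begin{algorithm}[H]
\textbf{Input:} matrix state preparation circuits
$\cU_{\mA_1},\dots,\cU_{\mA_{2k}}$.
\begin{enumerate}
\item Lay out disjoint registers $R_1,\dots,R_{2k}$, in any fixed order, where
$R_i$ has $\log_2n_i$ qubits. Set $R_0:=R_{2k}$.
\item For each $i$, let $\cV_i$ be $\cU_{\mA_i}$ with its wires renamed so that
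its row register is $R_{i-1}$ and its column register is $R_i$.
\item Return
\[
\cU_\psi:=\overline{\cV_1},\qquad
\cU_\phi:=\bigl(\cV_3^\T\cV_5^\T\cdots\cV_{2k-1}^\T\bigr)
          \bigl(\cV_2\cV_4\cdots\cV_{2k}\bigr).
\]
\end{enumerate}
\caption{Assembling the two circuits}
\label{alg:ring}
\end{algorithm}

\begin{figure}[H]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcccccc}
 & $R_1$ & $R_2$ & $R_3$ & $R_4$ & $R_5$ & $R_6$\\
\cline{2-7}
$\cU_\phi$, first layer & \multicolumn{2}{|c|}{$\cV_2$}
 & \multicolumn{2}{c|}{$\cV_4$} & \multicolumn{2}{c|}{$\cV_6$}\\
\cline{2-7}
$\cU_\phi$, second layer & & \multicolumn{2}{|c|}{$\cV_3^\T$}
 & \multicolumn{2}{c|}{$\cV_5^\T$} & \\
\cline{3-6}
\end{tabular}
\caption{The layout for $k=3$. The two registers missed by the second layer,
$R_6=R_0$ and $R_1$, are exactly those on which $\cV_1$ acts.}
\label{fig:ring}
\end{figure}

\subsection{Warm-up: $k=2$}

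Sorting the factors in Eq.~\eqref{eq:trace} by parity gives
\[
\Tr(\mA_1\mA_2\mA_3\mA_4)=\sum_{x_1,x_2,x_3,x_4}
\bigl[\mA_1(x_4,x_1)\,\mA_3(x_2,x_3)\bigr]\,
\bigl[\mA_2(x_1,x_2)\,\mA_4(x_3,x_4)\bigr].
\]
Every index occurs exactly once in each bracket. Up to normalization, each
bracket is therefore the amplitude of $\ket{x_1,x_2,x_3,x_4}$ after two input
circuits are run side by side, and the trace is the dot product of the two
amplitude vectors. The same holds for every $k$.

\subsection{The main theorem}

\begin{thm}[{\cite[Theorem 18]{MUHA}}]
\label{thm:main}
Let $k\ge1$, let $n_0,\dots,n_{2k}$ be powers of $2$ with $n_0=n_{2k}$, and
let $\mA_i\in\mathbb{C}^{n_{i-1}\times n_i}$, $i=1,\dots,2k$, be given by
matrix state preparation circuits. Algorithm~\ref{alg:ring} has classical cost
$O(\sum_{i=1}^{2k}g_i)$ and returns circuits on $q=\sum_{i=1}^{2k}\log_2n_i$
qubits whose states $\ket{\psi}=\cU_\psi\ket{0}$ and
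$\ket{\phi}=\cU_\phi\ket{0}$ satisfy
\[
\langle\psi|\phi\rangle
=\frac{\Tr(\mA_1\cdots\mA_{2k})}{\fn{\mA_1}\cdots\fn{\mA_{2k}}}.
\]
For given dimensions, $\cU_\psi$ depends only on $\cU_{\mA_1}$, and it has
$g_1$ gates and depth $d_1$. The circuit $\cU_\phi$ depends only on
$\cU_{\mA_2},\dots,\cU_{\mA_{2k}}$, and it has $\sum_{i=2}^{2k}g_i$ gates and
depth at most
\[
\max(d_2,d_4,\dots,d_{2k})+\max(d_3,d_5,\dots,d_{2k-1}).
\]
\end{thm}

\begin{proof}
Let $\cO:=\cV_{2k-1}\cdots\cV_3\cV_1$ and $\cE:=\cV_2\cV_4\cdots\cV_{2k}$.
Since $\cU_\psi^*=\cV_1^\T$, we have $\cU_\psi^*\cU_\phi=\cO^\T\cE$.

Write $\ket{x}$ for the basis state in which $R_i$ holds $x_i$ for every $i$,
so that $x_0=x_{2k}$. The pairs $\{R_{i-1},R_i\}$ with $i$ odd partition the
registers, and so do the pairs with $i$ even. Hence $\cO\ket{0}$ and
$\cE\ket{0}$ are tensor products of states of the form~\eqref{eq:prep}:
\[
\bra{x}\cO\ket{0}=\prod_{i\text{ odd}}\frac{\mA_i(x_{i-1},x_i)}{\fn{\mA_i}},
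\qquad
\bra{x}\cE\ket{0}=\prod_{i\text{ even}}\frac{\mA_i(x_{i-1},x_i)}{\fn{\mA_i}}.
\]
Multiplying, summing over $x$ and using Eq.~\eqref{eq:trace}, we get
\[
\langle\psi|\phi\rangle=\bra{0}\cO^\T\cE\ket{0}
=\sum_x\bra{x}\cO\ket{0}\,\bra{x}\cE\ket{0}
=\frac{\Tr(\mA_1\cdots\mA_{2k})}{\fn{\mA_1}\cdots\fn{\mA_{2k}}}.
\]

Each gate of $\cU_{\mA_1}$ becomes one gate of $\cU_\psi$, each remaining
input gate becomes one gate of $\cU_\phi$, and there are no other gates. This
gives the gate counts and the claims about dependence. The depth of $\cU_\psi$
is $d_1$. Within each of the two brackets defining $\cU_\phi$ the factors act
on disjoint wires, so they run in parallel, which gives the depth bound.
Finally, the starting positions of the registers take $O(k)$ additions to
compute. After that a wire is renamed by adding an offset, so each gate is
written in constant time.
\end{proof}

\begin{rem}
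The statement in~\cite{MUHA} has $2q$ qubits. To match it literally, append
$q$ idle qubits to both circuits. It also gives the depth of $\cU_\phi$ as the
sum of the two maxima. That is exactly the number of time steps when the
second layer waits for the first to finish. We write ``at most'' because the
critical path can be shorter.
\end{rem}

\begin{rem}
\label{rem:chain}
Nothing is lost by not computing $\ket{\phi}$. As $\ket{\phi}$ does not depend
on $\mA_1$, we may apply the theorem with $\mA_1$ equal to the matrix whose
only nonzero entry is a $1$ in position $(s,r)$. Then
$\ket{\psi}=\ket{r,0,\dots,0,s}$, listing the registers as $R_1,\dots,R_{2k}$,
and so
\[
\langle r,0,\dots,0,s|\phi\rangle
=\frac{(\mA_2\cdots\mA_{2k})(r,s)}{\fn{\mA_2}\cdots\fn{\mA_{2k}}}.
\]
This is the amplitude formula of~\cite[Lemma~3]{LS}, and
of~\cite[Theorem~5]{ABBDP} for chains of odd length, here for complex
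rectangular matrices.
\end{rem}

\subsection{Relation to \textsc{MVTracePrep}}
\label{subsec:original}

The proof of Theorem~\ref{thm:main} is complete. Since~\cite{MUHA} states the
theorem for a particular algorithm, we also check that this algorithm returns
the same circuits as ours.

For $k\ge2$, \textsc{MVTracePrep} is based on an expression
$\vect(\mA_1)^\T\mM\bv$ for the trace. It forms circuits $\cU_{\mM}$ and
$\cU_{\bv}$ from the inputs by the qMSLA operations for transposition,
Kronecker product and vectorization. It returns
$(\cU_{\bv}^\T\otimes\cI)\,\cU_{\mM}$ and $\cI\otimes\overline{\cU_{\mA_1}}$,
where each $\cI$ is an empty circuit that pads to the width of $\cU_{\mM}$.
The correct $\mM$ and $\bv$ are as follows~\cite[Lemma~1]{LS}. Let
$\mB_j:=\mA_j^\T\otimes\mA_{2k+2-j}$ for $2\le j\le k$, and
$\mB_{k+1}:=\mA_{k+1}^\T$. Then
\begin{equation}
\mM:=\mB_2^\T\otimes\vect(\mB_4)^\T\otimes\vect(\mB_6)^\T\otimes\cdots,
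\qquad
\bv:=\vect(\mB_3)\otimes\vect(\mB_5)\otimes\cdots,
\label{eq:Mv}
\end{equation}
with all subscripts at most $k+1$.

The formulas printed in the May 2024 version of~\cite{MUHA} place some
transposes differently, and they do need correcting. For example, the one for
six matrices ends in $\vect(\mA_3\otimes\mA_5^\T)$ instead of
$\vect(\mA_3^\T\otimes\mA_5)$, so on square matrices it evaluates to
$\Tr(\mA_1\mA_2\mA_3^\T\mA_4\mA_5^\T\mA_6)$.

\begin{prop}
\label{prop:same}
When based on Eq.~\eqref{eq:Mv}, \textsc{MVTracePrep} returns the circuits of
Algorithm~\ref{alg:ring} for a suitable order of the registers.
\end{prop}

\begin{proof}
Label the column register of $\cU_{\mA_i}$ by $i$ and its row register by
$i-1$, identifying $0$ with $2k$. The three operations only set circuits side
by side and rename wires, so it suffices to follow the lists of column labels
and row labels. Transposition exchanges the two lists. A Kronecker product
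concatenates the column lists, and also the row lists. Vectorization moves the
column list to the front of the row list.

Let $p_j:=(j,\,2k+1-j)$. For $j\le k$, the matrix $\mB_j$ has column list
$p_{j-1}$ and row list $p_j$, so $\vect(\mB_j)$ has the list $p_{j-1}p_j$.
The list of $\vect(\mB_{k+1})$ is $p_k$. Thus the registers of $\cU_{\mM}$ are
labeled $p_2\cdots p_k\,p_1$, those of $\cU_{\bv}$ are labeled
$p_2\cdots p_k$, and those of $\cU_{\mA_1}$ are labeled $p_1$. So
$\cU_{\bv}^\T$, placed on the leading wires, and $\overline{\cU_{\mA_1}}$,
placed on the trailing wires, both meet the registers of $\cU_{\mM}$ that
carry their own labels. As $\cU_{\mM}$ consists of the even-numbered inputs
and $\cU_{\bv}$ of the odd-numbered inputs other than the first, this is
Algorithm~\ref{alg:ring} with the registers in the order $p_2\cdots p_k\,p_1$.
\end{proof}

The conclusions of Theorem~\ref{thm:main} therefore hold for the output of
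\textsc{MVTracePrep}, and Algorithm~\ref{alg:ring} is a linear time
implementation of it. In~\cite{MUHA} that role is played by the optimized
variant of Appendix~C.

\begin{rem}
\label{rem:kron}
The same lists tell which of the $x_i$ index the rows and columns of $\mM$,
$\bv$ and $\vect(\mA_1)$. Expanding $\vect(\mA_1)^\T\mM\bv$ accordingly gives
the sum in Eq.~\eqref{eq:trace}. This proves the corrected form
of~\cite[Theorem~17]{MUHA} for all compatible dimensions.
\end{rem}

\section{Conclusions}

We have shown that the encoding theorem of~\cite{MUHA} follows from splitting
the factors of Eq.~\eqref{eq:trace} into odd and even ones. The split is
possible because a cycle of even length is the union of two perfect matchings,
and the same fact explains why two layers of circuits suffice. The Kronecker
products and register permutations of the earlier proofs amount to one way of
numbering the registers on this cycle, and the overlap does not depend on the
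numbering.

\end{document}
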